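\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MC}{\operatorname{MC}}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\nact}[1]{n^{\mathrm{act}}_{\mathrm{#1}}}
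\newcommand{\npas}[1]{n^{\mathrm{pas}}_{\mathrm{#1}}}

\title{With Chosen Labels, Ranking is Cheaper than Scoring:\\
Multicalibrating LLM Judges under\\ Linear Bradley--Terry Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration removes the group-wise biases of an LLM judge with a number of human labels that does not depend on the dimension $d$ of the response embedding. The corrected judge, however, may have cyclic preferences, and then it is neither a ranking nor a reward model. We study what it costs to reach multicalibration error $\alpha$ while keeping the judge consistent. We assume that humans follow a Bradley--Terry model that is linear in the embedding and has bounded reward gaps, that the groups and the distribution of unlabeled comparisons are known, and that $d$ exceeds a fixed polynomial in $1/\alpha$ and the logarithm of the number of groups. With i.i.d.\ labels and at least three groups, the worst-case cost is $\Theta(d/\alpha)$, whether the judge must be a reward model, a monotone pointwise scorer, or only a ranking. The picture changes when the calibrator may choose and repeat the comparisons that are labeled. Reward models of any architecture still need $\Omega(d/\alpha)$ labels, already for three groups describing family bias, and monotone pointwise scorers need $\Omega(d/\sqrt\alpha)$ for $O(\alpha^{-1/4})$ groups. In contrast, we construct a randomized ranking judge from $O(d\log(1/\alpha))$ labels, which is optimal up to the logarithm. This last construction is information-theoretic, and we do not claim that it is efficient.
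\end{abstract}

\section{Introduction}

Language models that act as judges are swayed by the position, the length and the model family of the answers they compare~\citep{zheng2023}. \citet{barbera2026} treat each such bias as miscalibration on a group of comparisons. Their method, \texttt{CaLLM}, multicalibrates~\citep{hebert2018} the judge using the difference between the embeddings of the two answers. They prove that once a group is named to the calibrator, its bias is controlled by the multicalibration tolerance $\alpha$, with no further term coming from the representation. Pointwise scoring and ranking are left as future work.

These extensions matter, because judges are used to sort candidates and to provide rewards. They are also not automatic. Suppose that three answers $A,B,C$ have Bradley--Terry rewards $(1,\frac12,0)$, up to a uniformly random cyclic shift that the judge does not know. Then $A$ beats $B$, $B$ beats $C$, and $C$ beats $A$, each with probability $0.5046$. Although the humans are transitive on every prompt, a judge that is unbiased on these three kinds of comparison must cycle, as in Condorcet's paradox. A consistent judge therefore has to learn something about the rewards themselves. The question is how much.

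We answer it in a setting that favors \texttt{CaLLM}: all groups are named, and human preferences are exactly logistic in the $d$-dimensional difference embedding. Two baselines frame the problem. Without consistency, the number of labels is independent of $d$~\citep{hebert2018,collina2026}. With it, one can estimate the preference probabilities to accuracy $\alpha$, which takes $O(d/\alpha^2)$ labels. We show that the true cost lies strictly between the two. When labels can be chosen, its dependence on $\alpha$ is polynomial for scores and at most logarithmic for rankings (Table~\ref{tab:main}).

\paragraph{Our contributions.} In this model, and for $d$ as large as in Table~\ref{tab:main}:
\begin{itemize}
\item[$(i)$] We prove that a reward model needs $\Omega(d/\alpha)$ labels to remove family bias alone, however the labels are chosen, and we give a matching algorithm (Theorem~\ref{thm:point}(a), Proposition~\ref{prop:boost});
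\item[$(ii)$] We prove that a polynomial cost, $\Omega(d/\sqrt\alpha)$ for $O(\alpha^{-1/4})$ groups, persists when the logistic link is replaced by arbitrary monotone links (Theorem~\ref{thm:point}(b));
\item[$(iii)$] We show that rankings are no cheaper than reward models when the calibration set is i.i.d.\ (Proposition~\ref{prop:cycle});
\item[$(iv)$] We construct a randomized multicalibrated ranking judge from $O(d\log(1/\alpha))$ chosen labels, against a lower bound of $\Omega(d)$ (Theorem~\ref{thm:rank}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case number of labels for multicalibration error $\alpha$ on $k\ge3$ named groups, under linear Bradley--Terry preferences with bounded gaps. Here $\alpha$ is small and $d\ge\alpha^{-3}\Lambda\log^3(\Lambda/\alpha)$, where $\Lambda=\log(2k/\alpha)$. The bound marked $\dagger$ needs $k\ge8\alpha^{-1/4}$. The first row is prior work.}
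\label{tab:main}
\medskip
\begin{tabular}{lcc}
\toprule
Judge & i.i.d.\ labels & Chosen labels\\
\midrule
Unconstrained & independent of $d$ & independent of $d$\\
Ranking & $\Theta(d/\alpha)$ & $\Omega(d)$ and $O(d\log(1/\alpha))$\\
Scoring, any monotone link & $\Theta(d/\alpha)$ & $\Omega(d/\sqrt\alpha)^\dagger$ and $O(d/\alpha)$\\
Reward, logistic link & $\Theta(d/\alpha)$ & $\Theta(d/\alpha)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\textbf{Comparisons and preferences.}
There are finitely many prompts, each with finitely many responses. None of our upper bounds depends on their number. Let $\calX$ be the set of comparisons $x=(q,r,r')$, where $r\ne r'$ are responses to prompt $q$, and let $X\sim\mu$ be a random comparison. Each response has an embedding $e(q,r)\in\R^d$, and $z(x)=e(q,r)-e(q,r')$ is the difference embedding. The label $Y=1$ means that a human prefers the first response. With $\sigma(t)=1/(1+e^{-t})$, we assume
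\[
\eta(x):=\Prob(Y=1\mid X=x)=\sigma(\theta(x)),\qquad \theta(x)=\ip{w}{z(x)},
\]
for an unknown $w$ in $\calW=\{v\in\R^d:|\ip{v}{z(x)}|\le B\text{ for all }x\in\calX\}$. Given $w$, every label is a fresh draw, including when a comparison is labeled again. We fix $B\ge1$ throughout. The constants $C,c>0$ may change from line to line. They depend only on $B$ in upper bounds and are absolute in lower bounds.

\medskip\noindent\textbf{Bias groups and multicalibration.}
A group is a map $g:\calX\to\{0,1\}$, and $\calG$ is a nonempty collection of at most $k$ groups. Our running example consists of three of the \emph{family groups} of \citet{barbera2026}: only the first response comes from the judge's model family, only the second does, or neither does.

\begin{definition}[Multicalibration error]
For $f:\calX\to[0,1]$, a group $g$ and an interval $I\subseteq[0,1]$, let
\[
\Delta_{g,I}(f)=\E\bigl[(Y-f(X))\,g(X)\,\ind{f(X)\in I}\bigr],
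\qquad
\MC(f)=\max_{g\in\calG}\,\sup_I\,|\Delta_{g,I}(f)|.
\]
\end{definition}

The deviation $\Delta_{g,I}$ is the one used by \citet{barbera2026}. We let $I$ range over all intervals, as the cumulative metric in their experiments does. They also divide by the scale $\tau_g(f)=\E[g(X)f(X)(1-f(X))]^{1/2}$. Since $\tau_g\le\frac12$, our lower bounds carry over to that normalization, and Corollary~\ref{cor:normal} returns to it.

\medskip\noindent\textbf{Consistent judges.}
A \emph{judge} is a map $f:\calX\to[0,1]$ with $f(q,r,r')+f(q,r',r)=1$.

\begin{definition}[Three levels of consistency]
A judge $f$ is
\begin{itemize}
\item a \emph{reward judge} if $f(q,r,r')=\sigma(s(q,r)-s(q,r'))$ for some real function $s$, not necessarily linear;
\item a \emph{scoring judge} if $f(q,r,r')=F_q(s(q,r),s(q,r'))$ for some $s$ and some links $F_q$ that are nondecreasing in the first argument and nonincreasing in the second;
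\item a \emph{ranking judge} if the responses to each prompt have a total order such that $f(q,r,r')\ge\frac12$ whenever $r$ is above $r'$.
\end{itemize}
\end{definition}

Each class contains the previous one. We allow \emph{mixtures}, in which a judge of the class is drawn at random when a prompt is evaluated and is used for all its comparisons. Expectations such as $\Delta_{g,I}$ then include this draw.

\section{Multicalibrating a Consistent Judge}

We consider the following task.

\medskip
\noindent\begin{tabularx}{\linewidth}{@{}lX@{}}
\textbf{Given:} & an instance $(\calX,\mu,e,\calG)$, a class of judges, a tolerance $\alpha\in(0,\frac12]$, and a budget of $n$ human labels;\\[0.3em]
\textbf{Do:} & output a mixture $f^\star$ of judges in the class such that, for every $w\in\calW$, $\MC(f^\star)\le\alpha$ with probability at least $2/3$.
\end{tabularx}
\medskip

A \emph{passive} calibrator receives i.i.d.\ pairs $(X,Y)$, as \texttt{CaLLM} does. An \emph{active} calibrator chooses the comparisons in $\calX$ to be labeled, adaptively and with repetitions allowed. We write $\npas{rew}(d,\alpha,k)$ for the least budget with which a passive calibrator solves the task for reward judges on every instance with dimension $d$ and at most $k$ groups. The quantities $\nact{rew}$, $\nact{sco}$, $\nact{rank}$, and so on, are defined in the same way. Throughout, $\Lambda=\log(2k/\alpha)$, and $\alpha_0>0$ and $d_0$ are suitable absolute constants.

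We proceed in three steps. \textbf{First}, we show that a pointwise judge cannot be unbiased without being accurate (Section~\ref{sec:point}). \textbf{Second}, we bound from below the cost of avoiding cycles (Section~\ref{sec:cycle}). \textbf{Third}, we show that chosen labels let a ranking judge be unbiased while remaining inaccurate (Section~\ref{sec:rank}).

\subsection{The Label Cost of Pointwise Judges}
\label{sec:point}

An unconstrained judge handles its uncertainty by averaging $\eta$. A pointwise judge has one number per response, and that number must produce the right average against every opponent.

\begin{theorem}[Pointwise judges need polynomially many labels per dimension]
\label{thm:point}
Let $\alpha\le\alpha_0$ and $d\ge2$.
\begin{itemize}
\item[(a)] $\nact{rew}(d,\alpha,3)\ge c\,d/\alpha$, and the groups can be taken to be the three family groups.
\item[(b)] $\nact{sco}(d,\alpha,k)\ge c\,d/\sqrt\alpha$ for every $k\ge8\alpha^{-1/4}$.
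\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:point}.
\end{proof}

The construction places a response of uncertain quality between a better and a worse response of known quality. Uncertainty pulls both of its win probabilities toward $\frac12$. Calibration against the worse response then asks for a lower score, while calibration against the better one asks for a higher score. The conflict is proportional to the judge's squared error. The next result shows that, for reward judges, this is the only obstacle at leading order.

\begin{proposition}[A matching upper bound]
\label{prop:boost}
$\npas{rew}(d,\alpha,k)\le C\,(d/\alpha+\Lambda/\alpha^3)$. The output is a single reward judge that is linear in the embedding.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:boost}.
\end{proof}

The algorithm fits $w$ to squared error $\alpha$, instead of $\alpha^2$, and then runs multicalibration boosting in parameter space. At that distance from $w$, the curvature of $\sigma$ is too small to stop the boosting.

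\subsection{The Cost of Avoiding Cycles}
\label{sec:cycle}

A ranking judge only has to choose an order, and it may attach any confidence of at least $\frac12$ to each ordered pair. The example in the introduction shows that this is already costly.

\begin{proposition}[Lower bounds for rankings]
\label{prop:cycle}
Let $\alpha\le\alpha_0$ and $d\ge d_0$. Already for the three family groups,
\[
\nact{rank}(d,\alpha,3)\ge c\,d,
\qquad
\npas{rank}(d,\alpha,3)\ge c\,d/\alpha.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cycle}.
\end{proof}

Together with Proposition~\ref{prop:boost}, this settles the passive column of Table~\ref{tab:main}. The factor $1/\alpha$ has a different origin than in Theorem~\ref{thm:point}. Here the difficult prompts are rare, so an active calibrator could seek them out.

\subsection{Rankings from Chosen Labels}
\label{sec:rank}

Our main construction shows that, with chosen labels, the bound $\Omega(d)$ is nearly attained on every instance.

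\begin{theorem}[Rankings from logarithmically many labels per dimension]
\label{thm:rank}
For all $d$, $k$ and $\alpha\le\frac12$,
\[
\nact{rank}(d,\alpha,k)\;\le\;C\,d\log\frac1\alpha\;+\;C\,\frac{\Lambda}{\alpha^3}\log^3\frac\Lambda\alpha .
\]
The judges in the output mixture take values in $[\sigma(-B)/2,\,1-\sigma(-B)/2]$ and never equal $\frac12$, so their decisions form strict total orders.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rank}.
\end{proof}

For large $d$ this budget is far too small to estimate $\eta$ to accuracy $\alpha$, and the ranking may be wrong on many close pairs. Calibration tolerates this, provided that the response ranked higher wins at least half of the time on average. The confidences can then be filled in by averaging.

To arrange this, we take a Bayesian view and collect $J=O(\log(1/\alpha))$ blocks of labels, each of size $O(d)$ when $d$ is large. Sorting by the posterior mean after $j$ blocks makes the expected \emph{reward gap} nonnegative. The expected \emph{win probability} can still fall below $\frac12$, because $\sigma$ is not linear. The key fact is that this shortfall is covered, pair by pair, by the reward gap gained from one more block. We therefore rank with a geometrically distributed number of blocks, and we do not let the confidence reveal that number. Losses and gains telescope, and only the last level, which has exponentially small probability, is left uncovered.

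The mixture can be removed when no prompt is heavy. Drawing one component for each prompt and fixing it gives a single ranking judge, and adds at most $C\sqrt{\Lambda\mu_{\max}}$ to the expected error, where $\mu_{\max}$ is the largest probability of a prompt (Appendix~\ref{app:cor}). The guarantees of \texttt{CaLLM} for named groups and for accuracy also extend to rankings.

\begin{corollary}[Normalized error and accuracy]
\label{cor:normal}
\leavevmode
\begin{itemize}
\item[(a)] Replace the goal $\MC(f^\star)\le\alpha$ by $|\Delta_{g,I}(f^\star)|\le\alpha\,\tau_g(f^\star)$ for all $g\in\calG$ and all intervals $I$. For ranking judges, $Cd\log(1/\alpha)+(\Lambda/\alpha)^C$ chosen labels suffice, whereas $c\,d/\alpha^2$ i.i.d.\ labels are necessary when $\alpha\le\alpha_0$, $d\ge d_0$ and $k\ge3$.
\item[(b)] Let $f_0:\calX\to[0,1]$ be any base score, possibly cyclic, and let $\Acc(f)=\Prob(\ind{f(X)\ge1/2}=Y)$. With $k+2$ in place of $k$, the output of Theorem~\ref{thm:rank} can be made to satisfy $\Acc(f^\star)\ge\Acc(f_0)-4\alpha$ as well.
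\end{itemize}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\section{Related Work}

\textbf{Judges, rankings and transitivity.}
Our starting point is \citet{barbera2026}. Their analysis takes the tolerance $\alpha$ as given and imposes no relation between different comparisons, so our lower bounds limit its extensions and do not contradict it. Cycles in LLM judges are documented by \citet{xu2025}. That averaging transitive preferences creates cycles is classical~\citep{steinhaus1959}, and Proposition~\ref{prop:cycle} is a finite-sample form of this fact. \citet{halpern2025} match annotator vote shares with ensembles of rewards, and \citet{thies2026} define calibration for distributions over rankings. \citet{aiyer2026} show that logarithmically many repetitions per context are necessary and sufficient to rank by average utility. They also use a truncated geometric number of comparisons, there to estimate a reward gap with little bias. Our target is calibration of win probabilities, and the geometric choice serves a different purpose.

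\medskip\noindent\textbf{Calibration.}
For unconstrained predictors, $\widetilde O(\alpha^{-3}\log k)$ samples suffice even for the stronger ECE version of multicalibration, and \citet{collina2026} show that the exponent is optimal for that version. Their lower bound, like Theorem~\ref{thm:point}, shows that multicalibration forces accurate prediction. There the cause is a rich group family, while here it is the consistency constraint. For logistic models, excess-risk bounds give group calibration error $O(\sqrt{d/n})$~\citep{liu2019}. The closest result to our rate for reward judges is due to \citet{bai2021}: with Gaussian features, unregularized logistic regression is asymptotically overconfident by $\Theta(d/n)$. That statement concerns one estimator and no groups. We show that $d/n$ is unavoidable for every reward judge once there are three groups, and that it is attainable, up to a dimension-free term, for every feature distribution. We know of no earlier bound of the kind in Theorem~\ref{thm:rank}.

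\medskip\noindent\textbf{Techniques.}
Proposition~\ref{prop:boost} adapts the potential argument of \citet{hebert2018}. The outer layer of Theorem~\ref{thm:rank} combines the minimax proof of calibration~\citep{hart2022} with multiplicative weights over calibration tests~\citep{gupta2022,haghtalab2023}. Reusing the blocks across rounds relies on a description-length argument from adaptive data analysis~\citep{dwork2015,russo2016}. Lemma~\ref{lem:race} is the exponential-race representation of the Bradley--Terry model~\citep{yellott1977}. The step we believe to be new is the telescoping argument of Lemma~\ref{lem:key}.

\section{Conclusion}

Under linear Bradley--Terry preferences, naming a bias does not make it cheap to remove from a consistent judge. In high dimension, reward models need $\Theta(d/\alpha)$ labels, and so do rankings learned from an i.i.d.\ calibration set. Choosing the labels does not change this order for reward models, but it reduces the cost for rankings to $O(d\log(1/\alpha))$.

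\medskip\noindent\textbf{Limitations and future work.}
Two entries of Table~\ref{tab:main} are not tight. We do not know whether the logarithm for rankings is needed, nor the exact exponent for scoring judges with chosen labels. We have not optimized the dimension-free terms, so the separations are established only for large $d$. The upper bounds assume a well-specified model and a known $\mu$, and their constants grow exponentially with $B$. Theorem~\ref{thm:rank} uses independent repeated labels and the minimax theorem, and an efficient version is open. We report no experiments.

\appendix

\section{Proofs}

We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

\subsection{Proof of Theorem~\ref{thm:point}}
\label{app:point}

\paragraph{The instances.}
Let $P=d-1$, let $u_0,\dots,u_P$ be the standard basis of $\R^d$, and let $0<\delta\le\frac18$. Prompt $i\in\{1,\dots,P\}$ has responses $a_+,a_-,h$ with embeddings $u_0/2$, $-u_0/2$ and $u_i$. For $\xi\in\{\pm1\}^P$ put $w=u_0+\delta\sum_i\xi_iu_i$. The rewards are then $\frac12$, $-\frac12$ and $\delta\xi_i$.

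The distribution $\mu$ picks a uniform prompt and, independently, a \emph{slot}, that is, an ordered pair of response names. Each slot is a group. In both parts, the following two slots have probability $\frac13$ each:
\[
\text{slot 1: }(h,a_-),\quad\theta=\tfrac12+\delta\xi_i;
\qquad\qquad
\text{slot 2: }(a_+,h),\quad\theta=\tfrac12-\delta\xi_i.
\]
For (a), the remaining slot is $(a_+,a_-)$, called slot 3, with $\theta=1$. If $h$ is the only response from the judge's family, these slots are the three family groups.

For (b), we instead add responses $r_0,\dots,r_K$ with embeddings $y_ju_0$, where $y_j=-\delta+2\delta j/K$. The remaining probability $\frac13$ is split equally among the $2(K+1)$ \emph{reference slots} $(r_j,a_-)$ and $(a_+,r_j)$, on which $\theta=\frac12+y_j$ and $\theta=\frac12-y_j$. In both parts all reward gaps are at most $1$, so $w\in\calW$.

Fix $\xi$ and a mixture $f$ with $\MC(f)\le\alpha$. Let $\eta_\ell$ and $f_\ell$ be the true and the predicted probability on slot $\ell$. In Steps 1--3, $\E$ and $\Prob$ refer to the uniform prompt and the draw from the mixture. If slot $\ell$ has probability $\pi_\ell$, then
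\begin{equation}
\label{eq:slot}
\bigl|\E[(\eta_\ell-f_\ell)\ind{f_\ell\in I}]\bigr|\le\alpha/\pi_\ell
\qquad\text{for every interval }I.
\end{equation}
When $\eta_\ell$ is constant, the intervals below and above it give
\begin{equation}
\label{eq:known}
\E|\eta_\ell-f_\ell|\le2\alpha/\pi_\ell .
\end{equation}

\paragraph{Step 1: squared error forces a deficit.}
Let $I_0=[\sigma(\frac14),\sigma(\frac34)]$. Define $L:[0,1]\to\R$ to be $\logit$ on $I_0$, continued on each side by its second-order Taylor polynomial at the endpoint. On $I_0$ the function $\logit''(p)=(2p-1)/(p(1-p))^2$ is increasing. At $p=\sigma(\frac14)$ it lies in $(2,3)$, while $\logit'(p)>4$. Hence $L$ is $C^2$ and strictly increasing on $[0,1]$, with $L''\ge2$. In particular,
\[
(\eta_\ell-f_\ell)^2\le L(\eta_\ell)-L(f_\ell)-L'(f_\ell)(\eta_\ell-f_\ell).
\]
Since $L'(p)=L'(0)+\int_0^1L''(t)\ind{p\ge t}\,dt$, inequality \eqref{eq:slot} gives $|\E[L'(f_\ell)(\eta_\ell-f_\ell)]|\le3\alpha L'(1)$ for $\ell=1,2$. Also $\eta_1,\eta_2\in[\sigma(\frac38),\sigma(\frac58)]\subset I_0$, so $L(\eta_1)+L(\eta_2)=1$. Summing over the two slots,
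\begin{equation}
\label{eq:deficit}
\E(\eta_1-f_1)^2\le\E D+C\alpha,
\qquad\text{where } D=1-L(f_1)-L(f_2).
\end{equation}

\paragraph{Step 2: the deficit of a reward judge.}
For $\ell=1,2$, the value $\eta_\ell$ is at distance at least $c$ from the complement of $I_0$. Applying \eqref{eq:slot} to the two intervals that form this complement gives $\Prob(f_\ell\notin I_0)\le C\alpha$. If $f_1,f_2\in I_0$, then a reward judge has $L(f_1)+L(f_2)=\logit f_3\in[\frac12,\frac32]$, so $|D|\le C|f_3-\sigma(1)|$. As $D$ is bounded, \eqref{eq:known} and \eqref{eq:deficit} yield
\begin{equation}
\label{eq:rew}
\E(\eta_1-f_1)^2\le C\alpha .
\end{equation}

\paragraph{Step 3: the deficit of a scoring judge.}
Let $S=\sum_\ell|L(f_\ell)-L(\eta_\ell)|$, the sum being over the reference slots. By \eqref{eq:known}, $\E S\le CK^2\alpha$. Put $v_1=L(f_1)-\frac12$ and $v_2=\frac12-L(f_2)$, so that $D=v_2-v_1$.

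Suppose that $v_1+S<y_j<v_2-S$ for some $j$. Omitting the prompt from the notation, the first inequality gives $f(h,a_-)<f(r_j,a_-)$, which forces $s(h)<s(r_j)$. The second gives $f(a_+,h)<f(a_+,r_j)$, which forces $s(h)>s(r_j)$. This is impossible. Thus the interval $(v_1+S,v_2-S)$ contains no $y_j$, and its intersection with $[-\delta,\delta]$ has length at most $2\delta/K$. Consequently
\[
D\le2S+2\delta/K+(-\delta-v_1)_++(v_2-\delta)_+ .
\]
With $\eta_{\min}=\sigma(\frac12-\delta)$, the last two terms are $(L(\eta_{\min})-L(f_\ell))_+$ for $\ell=1,2$. Each is at most $C(\eta_\ell-f_\ell)\ind{f_\ell<\eta_{\min}}$, which has mean at most $C\alpha$ by \eqref{eq:slot}. Therefore
\begin{equation}
\label{eq:sco}
\E(\eta_1-f_1)^2\le C(K^2\alpha+\delta/K).
\end{equation}

\paragraph{Step 4: decoding.}
Draw a judge from the output mixture, and guess $\xi_i=+1$ exactly when its prediction on slot 1 of prompt $i$ exceeds $\sigma(\frac12)$. Since $\sigma'\ge\frac15$ on $[\frac38,\frac58]$, a wrong guess implies $|\eta_1-f_1|\ge\delta/5$. The expected fraction of wrong guesses is thus at most $25\,\E(\eta_1-f_1)^2/\delta^2$.

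For (a) take $\delta=C_1\alpha^{1/2}$. For (b) take $\delta=C_1\alpha^{1/4}$ and $K=\lceil\alpha^{-1/4}\rceil$, which uses $2K+4\le8\alpha^{-1/4}$ groups. By \eqref{eq:rew} and \eqref{eq:sco}, a large absolute constant $C_1$ makes the fraction at most $\frac1{10}$, and $\delta\le\frac18$ holds for $\alpha\le\alpha_0$. A calibrator that succeeds with probability $\frac23$ therefore errs on an expected fraction at most $\frac23\cdot\frac1{10}+\frac13=0.4$, for every $\xi$.

We finish with Assouad's argument. Flipping $\xi_i$ changes $\theta$ only on prompt $i$, and by at most $2\delta$. The KL divergence between Bernoulli laws with logits $t,t'$ is at most $(t-t')^2/8$. Let $n_i$ be the number of labels requested on prompt $i$. By the chain rule, which allows adaptive queries, and by Pinsker's inequality, the flip changes the law of the guesses by at most $\frac\delta2\sqrt{\E_\xi n_i}$ in total variation. Averaged over $i$ and a uniform $\xi$, this is at most $\frac\delta2\sqrt{n/P}$. If $n\le P/(25\delta^2)$, the expected fraction of wrong guesses is then at least $\frac12(1-\frac1{10})=0.45$. Hence $n>P/(25\delta^2)$, which proves both parts. \qed

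\subsection{Proof of Proposition~\ref{prop:boost}}
\label{app:boost}

Write $z=z(X)$, $\Sigma=\E[zz^\top]$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Let $\Sigma^+$ be the pseudoinverse, and let $f_v(x)=\sigma(\ip{v}{z(x)})$.

\paragraph{Initial fit.}
Let $A(v)=\E\log(1+e^{\ip vz})$, which is known. Then $\nabla A(w)=\E[Yz]$. The empirical mean $\hat b$ of $Yz$ over $n_0$ samples lies in the range of $\Sigma$ and satisfies $\E\|\hat b-\nabla A(w)\|_{\Sigma^+}^2\le d/n_0$. Let $v$ minimize $A(v)-\ip{\hat b}{v}$ over the convex set $\calW$. Since $\sigma'\ge\sigma'(B)$ on $[-B,B]$, first-order optimality gives
\[
\sigma'(B)\|v-w\|_\Sigma^2
\le\ip{\nabla A(v)-\nabla A(w)}{v-w}
\le\|\hat b-\nabla A(w)\|_{\Sigma^+}\|v-w\|_\Sigma .
\]
With $n_0=\lceil Cd/\alpha\rceil$, Markov's inequality gives $\|v-w\|_\Sigma^2\le\alpha$ with probability at least $\frac56$.

\paragraph{Boosting.}
Repeat the following at most $1+1/\alpha$ times. Estimate all deviations $\Delta_{g,I}(f_v)$ from $C\Lambda/\alpha^2$ fresh samples. Intervals have VC dimension two, so uniform convergence and a union bound show that, with probability at least $\frac56$, all estimates in all rounds are within $\alpha/4$. If every estimate is at most $3\alpha/4$ in absolute value, return $f_v$, which has $\MC(f_v)\le\alpha$. Otherwise we have found a test $t(x)=\pm g(x)\ind{f_v(x)\in I}$ with $\E[t(\eta-f_v)]\ge\alpha/2$. We then set
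\[
a=\E[t(X)\,\sigma'(\ip vz)\,z],\qquad v'=v+4\alpha\Sigma^+a,
\]
and continue from $v'$.

Suppose that $\|v-w\|_\Sigma^2\le\alpha$. Because $|\sigma''|\le\frac1{10}$ on $\R$, Taylor's theorem gives $\ip a{w-v}\ge\alpha/2-\alpha/20\ge\alpha/4$. Moreover $\ip{\Sigma^+a}{z}$ is the $L^2(\mu)$ projection of $t\,\sigma'(\ip vz)$ onto linear functions of $z$, so $\|\Sigma^+a\|_\Sigma\le\frac14$. Hence
\[
\|v'-w\|_\Sigma^2\le\|v-w\|_\Sigma^2-2\alpha^2+\alpha^2 .
\]
The hypothesis is preserved, and at most $1/\alpha$ updates can occur. The total number of labels is at most $C(d/\alpha+\Lambda/\alpha^3)$. \qed

\subsection{Proof of Proposition~\ref{prop:cycle}}
\label{app:cycle}

Take $P=\lfloor d/3\rfloor$ prompts, each with responses $r_1,r_2,r_3$, and embed all responses as distinct basis vectors. Independently for each prompt, let the rewards be a uniformly random cyclic shift of $(1,\frac12,0)$. With probability $\varepsilon$, the distribution $\mu$ picks a uniform prompt and a uniform \emph{edge} among $(r_1,r_2)$, $(r_2,r_3)$, $(r_3,r_1)$. If only $r_1$ is from the judge's family, the three edges are the three family groups. The remaining probability goes to one extra prompt whose two responses have zero embedding and both belong to the judge's family.

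Averaged over the shift, $\eta-\frac12$ on any edge equals
\[
\kappa=\tfrac13\bigl(2\sigma(\tfrac12)+\sigma(-1)\bigr)-\tfrac12>0.004 .
\]
For the output mixture $f$, let $S_i=\frac13\sum_x(\eta(x)-\frac12)\Prob(f(x)\le\frac12)$. The sum is over the edges of prompt $i$, and the probability is over the mixture. Then $|S_i|\le\frac12$ and
\[
\sum_{g\in\calG}\Delta_{g,[0,1/2]}(f)\ge\frac\varepsilon P\sum_{i=1}^PS_i .
\]
Condition on everything the calibrator has seen and on its randomness. The shifts of the prompts that received no label remain independent and uniform. Every ranking judge has $f\le\frac12$ on at least one edge of each prompt, so $S_i$ has conditional mean at least $\kappa/3$ for these prompts.

Suppose that at most $\kappa P/12$ of the $P$ prompts received a label. Then $\frac1P\sum_iS_i$ has conditional mean at least $\frac\kappa3(1-\frac\kappa{12})-\frac\kappa{24}\ge\frac\kappa4$. For $d\ge d_0$, Hoeffding's inequality shows that it exceeds $\kappa/6$ with conditional probability at least $0.9$. In that event,
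\begin{equation}
\label{eq:cycle}
\Delta_{g,[0,1/2]}(f)\ge\varepsilon\kappa/18\qquad\text{for some }g\in\calG.
\end{equation}

For an active calibrator with $n\le\kappa P/12$, take $\varepsilon=1$, and the supposition always holds. For a passive one, take $\varepsilon=20\alpha/\kappa$. If $n\le\kappa P/(120\varepsilon)$, the supposition holds with probability at least $0.9$ by Markov's inequality. In both cases $\MC(f)>\alpha$ with probability at least $0.81$ on average over $w$, hence for some $w$. \qed

\subsection{Proof of Theorem~\ref{thm:rank}}
\label{app:rank}

We use four published results.
\begin{itemize}
\item[(F1)] For a finite set of vectors $z$ spanning $\R^d$, there is a distribution $\nu_0$ on the set with $z^\top(\E_{\nu_0}[zz^\top])^{-1}z\le d$ for every member $z$~\citep{kiefer1960}.
\item[(F2)] For finitely many $v_i\in\R^{d'}$ with $A=\sum_iv_iv_i^\top$, there are weights $s_i\ge0$, at most $4d'$ of them nonzero, with $A\preceq\sum_is_iv_iv_i^\top\preceq9A$~\citep{batson2012}.
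\item[(F3)] If $G$ is a standard Gaussian vector and $\Phi$ is $\ell$-Lipschitz, then $\E e^{\lambda(\Phi(G)-\E\Phi(G))}\le e^{\lambda^2\ell^2/2}$ for all real $\lambda$~\citep{boucheron2013}.
\item[(F4)] With $N$ experts, $T$ rounds and any sequence of gains in $[-1,1]$, exponential weights has regret at most $\sqrt{2T\log N}$~\citep{cesa2006}.
\end{itemize}
By restricting to their span, we may assume that the vectors $z(x)$, $x\in\calX$, span $\R^d$. Until the final step, $w$ is random with a known, finitely supported prior on $\calW$.

Let $R(y)=|y-2\tanh(y/2)|$. Since $\sigma(y)-\frac12=\frac14\cdot2\tanh(y/2)$, this measures the nonlinearity of $\sigma$. The ratio $R(y)/\min\{y^2,|y|\}$ is at most $\frac1{12}$ for $0<|y|\le1$, and it is continuous and below $1$ for $1\le|y|\le B$. So there are $\beta\in(0,1)$ and $\gamma>0$, depending only on $B$, such that
\begin{equation}
\label{eq:curv}
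R(y)+\gamma y^2\le\beta^2\min\{y^2,|y|\}\qquad\text{for }|y|\le B.
\end{equation}
Put $\rho=2\beta/(1+\beta)<1$.

\paragraph{Blocks of measurements.}
We first turn binary labels into linear measurements with symmetric noise.

\begin{lemma}
\label{lem:race}
Using at most $2/\sigma(-B)$ labels of $x$ in expectation, a calibrator can produce $\theta(x)+\zeta$, where $\zeta$ is standard logistic and independent of $w$.
\end{lemma}
\begin{proof}
Simulate a unit-rate Poisson process, and mark each arrival with a fresh label of $x$ until both values have appeared. Let $T_y$ be the first arrival marked $y$. Given $w$, Poisson thinning shows that $T_1=E_1/\eta(x)$ and $T_0=E_0/(1-\eta(x))$ for independent standard exponentials $E_0,E_1$. Thus $\log(T_0/T_1)=\theta(x)+\log(E_0/E_1)$, and the last term is standard logistic. The expected number of labels is at most $1/\eta(x)+1/(1-\eta(x))$.
\end{proof}

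Fix an integer $m\ge112d/(1-\beta)$, and let $\nu=(\nu_0+\mu)/2$ with $\nu_0$ from (F1). Apply (F2) to the vectors $\sqrt{\nu(x)}\,(z(x),1)\in\R^{d+1}$. We obtain weights $\nu'(x)$ on at most $4(d+1)$ comparisons such that $\sum_x\nu'(x)z(x)z(x)^\top\succeq\E_\nu[zz^\top]$. From the last diagonal entry, $1\le\sum_x\nu'(x)\le9$. List each of these comparisons $\lceil m\nu'(x)\rceil$ times. The resulting list $x_1,\dots,x_{m'}$ has $m\le m'\le17m$, and $M=\sum_iz(x_i)z(x_i)^\top$ satisfies
\begin{equation}
\label{eq:design}
z(x)^\top M^{-1}z(x)\le\frac{2d}m\quad\text{for all }x\in\calX,
\qquad\qquad
\E_\mu[zz^\top]\preceq\frac2m\,M .
\end{equation}
A \emph{block} $\mathbf Z$ consists of independent measurements $Z_i=\theta(x_i)+\zeta_i$, $i\le m'$. Let $\psi(t)$ be $2t$ clipped to $[-1,1]$. The \emph{probe} of the block is the clipped least-squares prediction
\[
V(x)=\psi\Bigl(z(x)^\top M^{-1}\sum_iz(x_i)Z_i\Bigr)=\psi\bigl(\theta(x)+N_\zeta(x)\bigr),
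\qquad
N_\zeta(x)=z(x)^\top M^{-1}\sum_iz(x_i)\zeta_i .
\]

The next lemma says that the probe correlates with $\theta$ enough to cover the nonlinearity, even on a set of comparisons chosen with limited knowledge of the block. In Lemmas~\ref{lem:probe} and~\ref{lem:key}, functions on $\calX$ inside an expectation are evaluated at an independent $X\sim\mu$.

\begin{lemma}
\label{lem:probe}
Let $S$ be a random element that determines $w$ and is independent of the noise $\zeta$ of a block. Let $H$ be any random variable with at most $e^b$ values, possibly dependent on $S$ and $\zeta$. Let $A=A_{S,H}:\calX\to[0,1]$ be determined by $(S,H)$. Then
\[
\E[A\,R(\theta)]\le\beta\,\E[A\,\theta V]+\epsilon,
\qquad\text{where }\epsilon=C\,\frac{(b+1)\log m}{m}.
\]
\end{lemma}
\begin{proof}
\emph{Truncation.} Write $\zeta_i=Q(G_i)$, where the $G_i$ are independent standard normals, $Q=\logit\circ F$, and $F$ is the normal distribution function. The map $Q$ is odd. The Mills ratio bound $F'(t)/(1-F(t))\le1+t$ for $t\ge0$ gives $0<Q'(t)\le2(1+|t|)$. Clip each $G_i$ to $[-t_0,t_0]$, with $t_0=2\sqrt{\log m'}$, and let $\tilde\zeta$ and $\tilde V$ be the resulting noise and probe. Some coordinate is clipped with probability at most $2/m$. Replacing $V$ by $\tilde V$ therefore changes $\E[A\theta V]$ by at most $4B/m$.

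\emph{The mean of the probe.} Fix $x$. The variable $N=N_{\tilde\zeta}(x)$ is symmetric, and by \eqref{eq:design} its variance is at most $\frac{\pi^2}3\cdot\frac{2d}m\le\frac{7d}m$. Chebyshev's inequality gives $\Prob(|N|\le\frac14)\ge\beta$. For $y\ge0$, the quantity $\frac12(\psi(y+N)+\psi(y-N))$ is nonnegative, since $\psi$ is odd and nondecreasing. If $|N|\le\frac14$, it is concave in $y\ge0$, vanishes at $0$, and equals $1$ for $y\ge\frac34$, so it is at least $\min\{y,1\}$. By symmetry,
\begin{equation}
\label{eq:mean}
y\,\E\psi(y+N)\ge\beta\min\{y^2,|y|\}\qquad\text{for all }y\in\R .
\end{equation}

\emph{Concentration.} Fix $S$ and a value $h$ of $H$. Define
\[
\Phi_h=\sum_x\mu(x)A_{S,h}(x)\theta(x)\tilde V(x),
\qquad
v_h=\sum_x\mu(x)A_{S,h}(x)\theta(x)^2,
\]
and let $\bar\Phi_h$ be the mean of $\Phi_h$ over $G$. By the second part of \eqref{eq:design}, the linear map $\zeta\mapsto N_\zeta$ from $\R^{m'}$ to $L^2(\mu)$ has norm at most $\sqrt{2/m}$. By Cauchy--Schwarz and $A^2\le A$, the function $\Phi_h$ is then $\ell\sqrt{v_h}$-Lipschitz in $G$, with $\ell^2=32(1+t_0)^2/m\le C(\log m)/m$. Taking $\lambda=2\gamma/\ell^2$ in (F3),
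\[
\E\bigl[\exp\bigl(\lambda(\bar\Phi_h-\Phi_h-\gamma v_h)\bigr)\bigm|S\bigr]\le1 .
\]
Summing over $h$ shows that the same exponential, evaluated at $h=H$, has mean at most $e^b$. Jensen's inequality and \eqref{eq:mean} now give
\[
\E[A\theta\tilde V]=\E\Phi_H\ge\E[\bar\Phi_H-\gamma v_H]-\frac b\lambda
\ge\E\bigl[A\bigl(\beta\min\{\theta^2,|\theta|\}-\gamma\theta^2\bigr)\bigr]-\frac b\lambda .
\]
Multiply by $\beta$ and apply \eqref{eq:curv}.
\end{proof}

\paragraph{A ranking that is right on average.}
Let $\mathbf Z_1,\dots,\mathbf Z_J$ be blocks with independent noise, and let $V_1,\dots,V_J$ be their probes. Let $H$ be any random variable with at most $e^b$ values. For $0\le j\le J$, put
\[
w_j=\E[w\mid H,\mathbf Z_1,\dots,\mathbf Z_j],\qquad\theta_j(x)=\ip{w_j}{z(x)} .
\]
Sort the responses to each prompt by $\ip{w_j}{e(q,r)}$, breaking ties by a fixed order. Let $o_j(x)=+1$ if the first response of $x$ is ranked higher, and $o_j(x)=-1$ otherwise. Independently of everything else, draw $j^\star\in\{0,\dots,J-1\}$ with $\Prob(j^\star=j)=\pi_j=\pi_0\rho^j$, and set
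\[
o=o_{j^\star},\qquad p(x)=\E[\eta(x)\mid H,\,o(x)] .
\]
It is essential that $p(x)$ conditions neither on $j^\star$ nor on the blocks.

\begin{lemma}
\label{lem:key}
With $\epsilon$ as in Lemma~\ref{lem:probe}, $\;\E\bigl[\bigl(o\cdot(p-\tfrac12)\bigr)_-\bigr]\le B\rho^J+\epsilon$.
\end{lemma}
\begin{proof}
Fix a sign $s\in\{\pm1\}$. Let $\chi(x)$ be the indicator that $s\,(\E[\eta(x)\mid H,o(x)=s]-\frac12)<0$, set to $0$ if the conditioning event is null. It is determined by $x$ and $H$. Let $A_j=\chi\,\ind{o_j=s}$, which is determined by $(H,\mathbf Z_1,\dots,\mathbf Z_j)$. By the tower property and the independence of $j^\star$,
\begin{equation}
\label{eq:loss}
\E\bigl[\ind{o=s}\bigl(s(p-\tfrac12)\bigr)_-\bigr]
=-\E\bigl[\chi\,\ind{o=s}\,s(\eta-\tfrac12)\bigr]
=-\frac14\sum_{j=0}^{J-1}\pi_j\,\E\bigl[A_j\,2s\tanh(\theta/2)\bigr].
\end{equation}
Since $o_j\theta_j=|\theta_j|$, the expected reward gap at level $j$ is
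\[
a_j:=\E[A_j\,s\theta]=\E[A_j\,s\theta_j]=\E[\chi\,(s\theta_j)_+]\in[0,B].
\]
The weight $A_j(1+sV_{j+1})/2$ lies between $0$ and $\chi$, and it is determined by $(H,\mathbf Z_1,\dots,\mathbf Z_{j+1})$. Therefore
\[
a_{j+1}\ge\E\Bigl[A_j\frac{1+sV_{j+1}}2\,s\theta_{j+1}\Bigr]
=\E\Bigl[A_j\frac{1+sV_{j+1}}2\,s\theta\Bigr]
=\frac{a_j+\E[A_j\theta V_{j+1}]}2 .
\]
Apply Lemma~\ref{lem:probe} to block $j+1$, with $S=(w,\mathbf Z_1,\dots,\mathbf Z_j)$. Together with the last display, it gives
\begin{align*}
\E\bigl[A_j\,2s\tanh(\theta/2)\bigr]
&\ge a_j-\E[A_jR(\theta)]\\
&\ge a_j-\beta(2a_{j+1}-a_j)-\epsilon
=(1+\beta)(a_j-\rho\,a_{j+1})-\epsilon .
\end{align*}
With the weights $\pi_j=\pi_0\rho^j$, the right-hand side telescopes:
\[
\sum_{j=0}^{J-1}\pi_j\,\E\bigl[A_j\,2s\tanh(\theta/2)\bigr]
\ge(1+\beta)\pi_0(a_0-\rho^Ja_J)-\epsilon\ge-2B\rho^J-\epsilon .
\]
Insert this in \eqref{eq:loss} and add the two signs.
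\end{proof}

We now attach confidences. Let $\omega=\min\{\alpha/24,\sigma(-B)/2\}$ and
\[
\calV=\{\tfrac12\pm i\omega:i=1,2,\dots\}\cap[\sigma(-B)/2,\,1-\sigma(-B)/2],
\]
so that $|\calV|\le C/\alpha$. Define $f(x)=\frac12+o(x)\,i\omega$, where $i$ is the least positive integer with $i\omega\ge o(x)(p(x)-\frac12)$. As $p(x)\in[\sigma(-B),\sigma(B)]$, we have $f(x)\in\calV$. Swapping the two responses negates both $o(x)$ and $p(x)-\frac12$, so $f$ is a ranking judge. Moreover, $f(x)$ is determined by $(x,H,o(x))$, and $|f-p|\le\omega+(o\cdot(p-\frac12))_-$. Hence, for every function $u_H:\calX\times\calV\to[-1,1]$ determined by $H$,
\begin{equation}
\label{eq:round}
\E\bigl[u_H(X,f(X))(\eta-f)(X)\bigr]
=\E\bigl[u_H(X,f(X))(p-f)(X)\bigr]
\le\omega+B\rho^J+\epsilon .
\end{equation}

\paragraph{From one test to all tests.}
Let $\calT$ be the set of tests $t(x,v)=\pm g(x)\ind{v\in I}$, where $g\in\calG$ and $I$ is a closed interval with endpoints in $\calV$. Then $\log|\calT|\le C\Lambda$. Writing $\Delta_t(f)=\sum_x\mu(x)\,t(x,f(x))(\eta(x)-f(x))$, extended linearly to mixtures, we have $\MC(f)=\max_t\Delta_t(f)$ for every mixture of $\calV$-valued judges.

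The calibrator collects the $J$ blocks once. It then runs exponential weights over $\calT$ for $T$ rounds. In round $i$ it forms a judge $f_i$ as described next, draws a fresh $X_i\sim\mu$, and requests its label $Y_i$. Test $t$ receives the gain $\Gamma_i(t)=t(X_i,f_i(X_i))(Y_i-f_i(X_i))$.

To form $f_i$, condition on $X_1,\dots,X_{i-1}$, which are independent of $w$ and of the blocks. Apply the construction above, with a fresh $j^\star$, to
\[
H=\bigl(f_l(X_l),Y_l\bigr)_{l<i}.
\]
This variable has at most $e^b$ values for $b=T\log(2|\calV|)$. Its joint law with $w$ and the blocks is fixed by the prior and the earlier rounds, so the calibrator can evaluate the required conditional expectations. The current weighted average $u_H$ of the tests is determined by $H$. By \eqref{eq:round}, the expected gain of exponential weights in each round is at most $\omega+B\rho^J+\epsilon$.

The output $f^\star$ is the uniform mixture of $f_1,\dots,f_T$. Given $w$, the blocks, the earlier rounds and $f_i$, the gain $\Gamma_i(t)\in[-1,1]$ has mean $\Delta_t(f_i)$. The Azuma--Hoeffding bound on the moment generating function therefore gives $\E\max_t\sum_i(\Delta_t(f_i)-\Gamma_i(t))\le\sqrt{2T\log|\calT|}$. Combining this with (F4),
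\[
\E\,\MC(f^\star)\le\omega+B\rho^J+C\frac{(b+1)\log m}m+2\sqrt{\frac{2\log|\calT|}T}.
\]
Choose, in this order,
\[
T=\lceil C\Lambda/\alpha^2\rceil,\qquad
J=\lceil C\log(1/\alpha)\rceil,\qquad
m=\lceil Cd+C(b/\alpha)\log(b/\alpha)\rceil ,
\]
with constants large enough that each of the four terms is at most $\alpha/24$. By Markov's inequality, $\MC(f^\star)>\alpha$ with probability at most $\frac16$. Since $b\le C\Lambda\alpha^{-2}\log(1/\alpha)$, the expected number of labels is at most
\[
\bar n=\frac{34Jm}{\sigma(-B)}+T\le Cd\log\frac1\alpha+C\frac\Lambda{\alpha^3}\log^3\frac\Lambda\alpha .
\]
If more than $n=\lceil6\bar n\rceil$ labels are needed, we stop and output a fixed $\calV$-valued ranking judge. This adds at most $\frac16$ to the failure probability. Note that $n$, $T$ and $\calV$ do not depend on the prior.

\paragraph{Removing the prior.}
There are finitely many deterministic strategies that request at most $n$ binary labels and output a $T$-tuple of $\calV$-valued ranking judges. The calibrator above is a mixture of them. Thus, for every finitely supported prior, one of these strategies fails with probability at most $\frac13$. By von Neumann's minimax theorem, for each finite $\calW'\subset\calW$ some distribution over strategies fails with probability at most $\frac13$ at every $w\in\calW'$. The distributions that do so at a given $w$ form a closed subset of a simplex, and we have just shown that these sets have the finite intersection property. By compactness, one distribution works for all $w\in\calW$. \qed

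\subsection{Proof of Corollary~\ref{cor:normal} and Removal of the Mixture}
\label{app:cor}

\paragraph{Part (a).}
Let $c_0=\sigma(-B)/4$, and apply Theorem~\ref{thm:rank} with tolerance $c_0\alpha^2$. Its output has $f^\star(1-f^\star)\ge c_0$, so $\tau_g(f^\star)^2\ge c_0\,\E g(X)$. Hence
\[
|\Delta_{g,I}(f^\star)|\le\min\{c_0\alpha^2,\E g(X)\}\le\alpha\sqrt{c_0\,\E g(X)}\le\alpha\,\tau_g(f^\star).
\]
For the lower bound, use the instance of Appendix~\ref{app:cycle} with $\varepsilon=(10\alpha/\kappa)^2$. Every group has $\tau_g\le\sqrt\varepsilon/2$, so \eqref{eq:cycle} implies $\Delta_{g,[0,1/2]}>\alpha\tau_g$. As shown there, this happens with probability at least $0.81$ unless $n>\kappa P/(120\varepsilon)\ge cd/\alpha^2$.

\paragraph{Part (b).}
We follow the argument for Theorem~2 of \citet{barbera2026}. Add the groups $g_-=\ind{f_0<1/2}$ and $g_+=\ind{f_0\ge1/2}$. Then
\begin{align*}
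\Acc(f^\star)-\Acc(f_0)
&=\E[(2Y-1)g_-\ind{f^\star\ge1/2}]-\E[(2Y-1)g_+\ind{f^\star<1/2}]\\
&\ge2\Delta_{g_-,[1/2,1]}(f^\star)-2\Delta_{g_+,[0,1/2)}(f^\star)\ge-4\alpha .
\end{align*}

\paragraph{Removing the mixture.}
Given $f^\star$ from Theorem~\ref{thm:rank}, let $\hat f$ use on each prompt an independently drawn component of $f^\star$. It is a single ranking judge. For each $t\in\calT$, the difference $\Delta_t(\hat f)-\Delta_t(f^\star)$ is a sum of independent centered terms, one per prompt $q$, each with range at most $2\mu(q)$, where $\mu(q)$ is the probability of $q$. Since $\sum_q\mu(q)^2\le\mu_{\max}$, Hoeffding's lemma gives $\E\,\MC(\hat f)\le\MC(f^\star)+\sqrt{2\mu_{\max}\log|\calT|}$. \qed

\end{document}
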